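# Notes on staying ahead of a gumball machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige's gumball problem asks which machines, each giving a non-negative integer number of gumballs with mean one, make it most likely that $n$ plays yield more than $n$ gumballs. We ask instead which single machine, played $N$ times, keeps the player ahead for the longest expected time. For all sufficiently large $N\equiv2\pmod 3$, the unique answer is the machine that gives 3 gumballs with probability $1/3$. For the other large $N$, every optimal machine takes at least three values, and we find the maximum to within $o(N^{-1/2})$. If a fixed lead $d$ is required, the role of 3 is played by $6d-3$. For a geometric number of plays with any mean, we also find exactly which machine gives the best chance of finishing ahead.

## Introduction

Call a probability mass function $p$ on the non-negative integers a *machine* if its mean is 1. No other moment is assumed finite. Let $X_1,X_2,\dots$ be independent with mass function $p$, and let $W_n=X_1+\dots+X_n-n$ be the player's lead after $n$ plays. Fix an integer $d\ge1$, the main case being $d=1$. We want to maximize
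$$A_N(p)=\sum_{n=1}^N P(W_n\ge d),$$
the expected time spent ahead by at least $d$. Write $M_j$ for the machine that gives $j$ gumballs with probability $1/j$ and none otherwise.

Maximizing the last term alone is the problem of Feige [5]. Elton [3] reduced it, for $d=1$, to the machines $M_j$, and compared these in the identically distributed case. It was settled by Fu et al. [6] and, for $d=1$, by Nie and Wei [9], both using a theorem of Vlassis and Thomas [11]. Ling [8] then proved the more general conjecture of Samuels. The best machine for the $n$th term is $M_{n+d}$. These results give $A_N\le(1-1/e+o(1))N$, which would be sharp if the machine could change between plays: use $M_{k+d}$ for $k$ plays and $M_1$ afterwards. But the sawtooth described in [3] shows that a machine tuned to one $n$ does badly at others. This suggests our question, which we have not found in the literature.

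We first show that $A_N\le N/2+1/4$ for every machine and every $N$ (Theorem 1). The main result, Theorem 2, concerns fixed $d$ and large $N$. If $6d-3$ divides $N+d$, then $M_{6d-3}$ is the only optimal machine. Otherwise the optimal machines differ from it by mass $O(1/N)$ and are never two-valued. So the reduction to two values in [3], which varies one machine at a time, has no analogue here. The proof does not say how large $N$ must be. Theorem 3 involves no asymptotics. With a geometric number of plays, the best chance of finishing ahead is given by $M_2$ if the mean number of plays is below a threshold near $7.31$, and by $M_3$ if it is above.

For a fixed machine with a finite third moment, the terms of $A_N$ are described by Esseen's lattice expansion [4]; see Buhler, Gamst, Graham and Hales [2] for explicit bounds in the bounded case. For $d=1$, the expansion leads one to minimize $(1+x)/\sqrt{x(1-x)}$ over $x=1/j$. The same function underlies Chvátal's conjecture on the binomial distribution, proved by Janson [7] for large $n$ and in general in [1]. These expansions do not solve our problem, because the machine is arbitrary and may depend on $N$, as Feige's does. We use Fourier inversion, as Rosén [10] did for related series, and get the required uniformity from the sign of the integrand.

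## A bound for every number of plays

The maximum of $A_N$ is attained. Indeed, as in [3], values above $N+d$ can be lowered to $N+d$ without changing $A_N$. Restoring the mean by moving mass from 0 to 1 does not decrease $A_N$. This leaves a compact set of machines.

Every machine is a mixture $p=\sum_{j\ge1}w_jM_j$, with weights $w_j=jp(j)$ summing to 1. Put
$$\psi(t)=Ee^{-itW_1}=1-a(t)+ib(t),$$
with $a,b$ real. Let $\psi_j,a_j,b_j$ be these functions for $M_j$, so that $\psi=\sum w_j\psi_j$. With $k=j-1$,
$$a_j(t)=\frac{k(1-\cos t)+1-\cos kt}{j},\qquad b_j(t)=\frac{k\sin t-\sin kt}{j}.$$
The letters $c,C$ denote positive constants, independent of $N$, $j$ and $t$, which may change from line to line.

**Lemma 1.** For $0<t\le\pi$,
$$|1-\psi_j(t)|\le Ct\min(jt,1),\qquad 0\le b_j(t)\le Ct\min(jt,1)^2.$$
If $j\ge3$ and $t\le1$, then also $b_j(t)\ge ct\min(jt,1)^2$.

Proof: We have $b_j\ge0$ because $|\sin kt|\le k\sin t$. The upper bounds follow from $1-\cos x\le\min(x^2,x)$ and $b_j\le(kt-\sin kt)/j$.

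For the lower bound write $b_j=(k/j)\,t\,(S(t)-S(kt))$, where $S(x)=\sin x/x$. If $kt\le2$, use $S'(x)\le-cx$ on $[0,2]$. If $kt>2$, use $S(t)>0.8$ and $S(kt)<0.5$. □

**Lemma 2.** Let $H(z)=\frac12+z+\dots+z^{N-1}+\frac12z^N$. If $|z|\le1$ and $\operatorname{Im}z\ge0$, then
$$\operatorname{Im}H(z)\ge0,\qquad \operatorname{Re}\sum_{n=0}^N(1-n/N)z^n\ge0.$$
If also $|1-z|\le1/(2N)$, the left sides are at least $cN^2\operatorname{Im}z$ and $cN$ respectively.

Proof: We have
$$|\operatorname{Im}z^n|\le n|z|^{n-1}\operatorname{Im}z.\tag{1}$$
For $z\ne1$, $2H(z)=(1+z)(1-z^N)/(1-z)$. So with $r=|z|$,
$$\begin{aligned}2|1-z|^2\operatorname{Im}H(z)&=2(1-\operatorname{Re}z^N)\operatorname{Im}z-(1-r^2)\operatorname{Im}z^N\\&\ge\big[2(1-r^N)-N r^{N-1}(1-r^2)\big]\operatorname{Im}z\ge0.\end{aligned}$$
The second inequality holds on the unit circle by positivity of the Fejér kernel, and inside by the minimum principle.

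If $|1-z|\le1/(2N)$, then $|z|^n\ge1/2$ and $0\le n\arg z\le\pi/4$ for $n\le N$. Hence $\operatorname{Im}z^n\ge cn\operatorname{Im}z$ and $\operatorname{Re}z^n\ge c$, which gives the last claim. □

**Theorem 1.** Let $\tau_n=P(W_n<0)-P(W_n>0)$. For every machine and every $N\ge1$,
$$D:=\tau_1+\dots+\tau_{N-1}+\tfrac12\tau_N\ge0.$$
Consequently $A_N(p)\le N/2+1/4$.

Proof: For integers $x$ we have $\int_0^\pi\cot(t/2)\sin xt\,dt=\pi\operatorname{sgn}x$. Thus
$$D=\frac1\pi\int_0^\pi\cot(t/2)\operatorname{Im}H(\psi(t))\,dt.\tag{2}$$
The integrand is non-negative by Lemmas 1 and 2. Finally, $2A_N\le\sum_{n=1}^N(1-\tau_n)=N-D-\tau_N/2$. □

## Reduction to machines near a two-valued one

Put
$$J=6d-3,\qquad v=J-1,\qquad \delta=d-\tfrac12=J/6,\qquad m_j=\min(j,\sqrt N).$$
We shall minimize
$$\Delta(p)=\frac{N+1}2-A_N(p)=\sum_{n=0}^N\Big(\frac12-P(W_n\ge d)\Big).$$
For integers $x$, the integral of $\sin((\delta-x)t)/\sin(t/2)$ over $[0,\pi]$ is $\pi\operatorname{sgn}(\delta-x)$. So with $G(z)=\sum_{n=0}^Nz^n$,
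$$\Delta(p)=\frac1{2\pi}\int_0^\pi\frac{\operatorname{Im}\big(e^{i\delta t}G(\psi(t))\big)}{\sin(t/2)}\,dt.\tag{3}$$
We now consider a machine $p_N$ for each $N$ in some infinite set, and suppress $N$ in $w_j$ and $\psi$.

**Lemma 3.** If $\Delta(p_N)\le C\sqrt N$, then $K:=\sum w_jm_j^2$ is bounded, and $p_N(0)\ge c$ for large $N$.

Proof: Let $U=\sum_{n=0}^NP(W_n=0)$. Since $1-2P(W_n>0)=P(W_n=0)+\tau_n$, we have $2\Delta\ge U+D-1/2$. Both $U$ and $D$ are non-negative, so both are $O(\sqrt N)$.

Let $Q(t)=\sum w_j\min(jt,1)^2$. By Lemma 1 and the Cauchy–Schwarz inequality, for $t\le1$,
$$|1-\psi(t)|\le C_1t\sqrt{Q(t)},\qquad b(t)\ge ct\,(Q(t)-4t^2),$$
where we may take $C_1\ge1$. The function $Q$ is non-decreasing. The ratio $Q(t)/t^2$ is non-increasing, and equals $K$ at $t=N^{-1/2}$.

Suppose $K\ge8$. Then $b(t)\ge ctQ(t)$ for $t\le N^{-1/2}$, and there is $t_0\le N^{-1/2}$ with $C_1t_0\sqrt{Q(t_0)}=1/(2N)$. In particular $t_0^2\sqrt K\le1/N$. Keep only the interval $[t_0/2,t_0]$ in (2), where $Q(t)\ge Q(t_0)/4$. Lemma 2 gives
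$$D\ge cN^2t_0Q(t_0)\ge c/t_0\ge cK^{1/4}\sqrt N.$$
So $K$ is bounded.

Next, $\psi_1=1$ and $\sum_{j\ge2}w_j\le2p_N(0)$. Also $\min(jt,1)\le m_j\max(t,N^{-1/2})$. Lemma 1 and Cauchy–Schwarz therefore give
$$|1-\psi(t)|\le C\max(t^2,1/N)\sqrt{Kp_N(0)}.$$
Given $L\ge1$, this is at most $1/(2N)$ on $[0,L/\sqrt N]$ whenever $N\ge L^2$ and $p_N(0)$ is below a constant depending on $L$. In that case Lemma 2 gives
$$U\ge\frac1\pi\int_0^\pi\operatorname{Re}\sum_{n=0}^N(1-n/N)\psi(t)^n\,dt\ge cL\sqrt N,$$
with $c$ absolute. For large $L$ this contradicts $U=O(\sqrt N)$. □

Call $(p_N)$ *regular* if it satisfies the conclusions of Lemma 3 and converges pointwise. Since $K$ is bounded, the limit is a machine $\bar p=\sum\bar w_jM_j$ with $\sum\bar w_jj^2<\infty$. Its variance and third central moment are
$$\sigma^2=\sum\bar w_j(j-1)>0,\qquad\kappa=\sum\bar w_j(j-1)(j-2).$$

We record some estimates for regular sequences. Put $t=u/\sqrt N$. By Lemma 1,
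$$N|1-\psi_j|\le Cm_j\,u(1+u),\qquad 0\le N^{3/2}b_j\le Cm_j^2\,u(1+u)^2.\tag{4}$$
For fixed $j$ and $u$,
$$Na_j\to(j-1)u^2/2,\qquad N^{3/2}b_j\to(j-1)(j-2)u^3/6.\tag{5}$$
Using $\sum_{j>L}w_jm_j\le K/\min(L,\sqrt N)$ and Fatou's lemma, we get
$$N(1-\psi)\to\sigma^2u^2/2,\qquad\liminf N^{3/2}b\ge\kappa u^3/6.\tag{6}$$
Choose $k\ge2$ with $\bar p(k)>0$, and put $\eta=\pi/k$. For large $N$,
$$|\psi(t)|^2\le1-2p_N(0)p_N(k)(1-\cos kt)\le1-c(1-\cos kt).\tag{7}$$
Thus $|\psi|\le e^{-ct^2}$ on $[0,\eta]$, and there
$$\sum_{n=\ell}^Nn^\ell|\psi|^{n-\ell}\le\frac{CN^{\ell+1}}{(1+u)^{2\ell+2}},\qquad\ell=0,1,2.\tag{8}$$
On $[\eta,\pi]$ we have $|1-\psi|\ge p_N(0)(1-\cos t)\ge c$.

**Lemma 4.** We have $\Delta(M_J)/\sqrt N\to\frac13\sqrt{2v/\pi}$. Any sequence of optimal machines is regular, with limit $M_J$.

Proof: Take any regular sequence. The interval $[\eta,\pi]$ contributes $O(1)$ to (3), since $|G(\psi)|\le2/|1-\psi|$.

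On $[0,\eta]$ the numerator in (3) is $\sin\delta t\operatorname{Re}G+\cos\delta t\operatorname{Im}G$. Change the variable to $u$ and divide by $\sqrt N$. By (1), (4) and (8), the resulting integrand is at most $C/(1+u)^2$ in absolute value. For fixed $u$, (6) gives $N\arg\psi\to0$, and hence
$$\frac{G(\psi)}N\to\int_0^1e^{-s\sigma^2u^2/2}ds,\qquad\operatorname{Im}G(\psi)=(1+o(1))\,N^2b\int_0^1se^{-s\sigma^2u^2/2}ds.$$
By Fatou's lemma,
$$\liminf\frac{\Delta(p_N)}{\sqrt N}\ge\frac1\pi\int_0^1\!\!\int_0^\infty e^{-s\sigma^2u^2/2}\Big(\delta+\frac{s\kappa u^2}6\Big)du\,ds=\sqrt{\frac2\pi}\;\frac{J\sigma^2+\kappa}{6\sigma^3}.\tag{9}$$
For the constant sequence $M_J$, the right side is the limit, by (5) and dominated convergence. There $\sigma^2=v$ and $\kappa=v(v-1)$, which proves the first claim.

In general $\kappa+\sigma^2=\sum\bar w_j(j-1)^2\ge\sigma^4$, so
$$J\sigma^2+\kappa\ge\sigma^4+v\sigma^2\ge2\sqrt v\,\sigma^3.$$
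Equality throughout forces $\bar p=M_J$. Optimal machines satisfy $\Delta(p_N)\le\Delta(M_J)$, so Lemma 3 applies to them. By (9), every pointwise convergent subsequence has limit $M_J$. □

## The case that the number of plays is large

In the next two lemmas $(p_N)$ is regular with limit $M_J$, and $\eta=\pi/J$. Put
$$\varepsilon=\sum_{j\ne J}w_jm_j^2,\qquad h=(8\pi v)^{-1/2}.$$
Split (3) as $\Delta=\Delta_1+\Delta_2+\Delta_3$. Here $\Delta_1$ is the integral over $[0,\eta]$. The other two are the integrals over $[\eta,\pi]$ with $G(z)$ replaced by $1/(1-z)$ and by $-z^{N+1}/(1-z)$ respectively. From $|\psi-\psi_J|\le2\varepsilon$ and (7),
$$\Delta_2(p_N)-\Delta_2(M_J)=O(\varepsilon),\qquad|\Delta_3(p_N)|+|\Delta_3(M_J)|=O(N^{-1/2}).\tag{10}$$
For $0\le y\le1$ let $\phi_y=\psi_J+y(\psi-\psi_J)$. The estimates preceding Lemma 4 hold for $\phi_y$, uniformly in $y$.

The first lemma gives the cost of moving away from $M_J$.

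**Lemma 5.** We can write
$$\Delta_1(p_N)-\Delta_1(M_J)=\sqrt N\sum_{j\ne J}w_je_j,$$
where the numbers $e_j$, which depend on $N$, have the following properties.

(i) There is $L$ such that, for large $N$, $|e_j|\le Cm_j^2$ for all $j$, and $e_j\ge cm_j^2$ for $j>L$.

(ii) If $\varepsilon\to0$, then $e_j\to\frac{2h}{3v}(j-J)^2$ for each $j$. Hence for large $N$, $e_j\ge cm_j^2$ for all $j\ne J$.

Proof: Let $R(t)=e^{i\delta t}\int_0^1G'(\phi_y(t))\,dy$. Since $\psi-\psi_J=\sum w_j(\psi_j-\psi_J)$, the identity holds with
$$e_j=\frac1{2\pi\sqrt N}\int_0^\eta\frac{(b_j-b_J)\operatorname{Re}R-(a_j-a_J)\operatorname{Im}R}{\sin(t/2)}\,dt.$$
By (1), (4) and (8),
$$|R|\le\frac{CN^2}{(1+u)^4},\qquad|\operatorname{Im}R|\le\frac{CN^{3/2}u}{(1+u)^4}.$$
So by (4), the term $b_j\operatorname{Re}R$ contributes at most $Cm_j^2$ in absolute value, and the other terms at most $Cm_j$.

For fixed $u$,
$$\operatorname{Re}R/N^2\to R_0(u):=\int_0^1se^{-svu^2/2}ds>0.$$
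By (4) and dominated convergence, replacing $b_j\operatorname{Re}R$ by $b_jN^2R_0$ changes $e_j$ by $o(1)m_j^2$, uniformly in $j$. The new term is non-negative. For $j\ge3$ and $1\le u\le2$, Lemma 1 gives $N^{3/2}b_j\ge cm_j^2$. Thus
$$e_j\ge(c-o(1))m_j^2-Cm_j\qquad(j\ge3),$$
which proves (i).

If $\varepsilon\to0$, then (4) and (5) give $N^{3/2}\operatorname{Im}\phi_y\to v(v-1)u^3/6$, uniformly in $y$. Therefore
$$\frac{\operatorname{Im}R}{N^{3/2}}\to\int_0^1se^{-svu^2/2}\Big(\delta u+\frac{sv(v-1)u^3}6\Big)ds.$$
Put $x=j-J$. By (5) and dominated convergence,
$$\begin{aligned}e_j&\to\frac x\pi\int_0^1\!\!\int_0^\infty se^{-svu^2/2}\Big[\frac{(x+2v-1)u^2}6-\frac{\delta u^2}2-\frac{sv(v-1)u^4}{12}\Big]du\,ds\\&=\sqrt{\frac2\pi}\,\frac{x}{v^{3/2}}\Big[\frac{x+2v-1}6-\frac\delta2-\frac{v-1}4\Big].\end{aligned}$$
Since $6\delta=v+1$, the last bracket is $x/6$. This proves (ii). □

There can also be a gain, because a rare payout that is not a multiple of $J$ shifts the phase of the sawtooth. Let $\rho(r)=r(J-r)$ for $0\le r\le J$, extended to the integers with period $J$. Given summable rates $\lambda=(\lambda_j)$, indexed by $j\ge1$ with $j\ne J$, put
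$$Z_\lambda=\sum j\,\xi_j,$$
where the $\xi_j$ are independent Poisson variables with means $\lambda_j$.

**Lemma 6.** Suppose $\varepsilon=O(1/N)$, and let $Z=Z_\lambda$ with $\lambda_j=Np_N(j)$. Then
$$\Delta_3(p_N)-\Delta_3(M_J)=\frac h{\sqrt N}\Big[E\rho(N+d-Z)-\rho(N+d)+o(N\varepsilon)\Big].$$

Proof: Since $J$ is odd, $[\eta,\pi]$ is the union of the intervals $|t-t_k|\le\eta$, where $t_k=2\pi k/J$ and $1\le k\le v/2$. On the $k$th interval put $t=t_k+u/\sqrt N$, and let
$$\zeta_k=\sum_jp_N(j)(e^{-ijt_k}-1).$$
Then $|\zeta_k|\le2\varepsilon$ and $e^{N\zeta_k}=Ee^{-iZt_k}$. Since $|\psi_j'|\le2$ for every $j$,
$$\psi(t)-\psi_J(t)=e^{it_k}\zeta_k+O(\varepsilon|u|/\sqrt N).$$
Also $\psi_J(t)=e^{it_k}\psi_J(u/\sqrt N)$.

Let $F(z)=z^{N+1}/(1-z)$. For fixed $u$, uniformly in $y$,
$$\frac{F'(\phi_y)}N=\frac{e^{iNt_k}\,e^{-vu^2/2+yN\zeta_k}}{1-e^{it_k}}+o(1).$$
The left side is $O(e^{-cu^2})$ by (7). Integrating over $y$, we get
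$$e^{i\delta t}\big(F(\psi)-F(\psi_J)\big)=\frac{i\,e^{i(N+d)t_k}}{2\sin(t_k/2)}\,e^{-vu^2/2}\big(e^{N\zeta_k}-1\big)+o(N\varepsilon),$$
with the error dominated by $CN\varepsilon e^{-cu^2}$. Integration over $u$ now gives
$$\Delta_3(p_N)-\Delta_3(M_J)=\frac h{\sqrt N}\Bigg[\sum_{k=1}^{v/2}\frac{\cos((N+d)t_k)-E\cos((N+d-Z)t_k)}{\sin^2(t_k/2)}+o(N\varepsilon)\Bigg].$$
Finally, for $0\le r\le J$, Parseval's identity modulo $J$ gives
$$\sum_{k=1}^{v/2}\frac{1-\cos rt_k}{\sin^2(t_k/2)}=\sum_{k=1}^{J-1}\Big|\sum_{l=0}^{r-1}e^{2\pi ikl/J}\Big|^2=rJ-r^2.\qquad\square$$

Define
$$\Gamma_r=\sup_\lambda\Big\{\rho(r)-E\rho(r-Z_\lambda)-\frac2{3v}\sum_j\lambda_j\,j(j-J)^2\Big\},$$
the supremum being over non-negative rates with $\sum j^3\lambda_j<\infty$.

**Theorem 2.** Fix $d\ge1$, and let $J=6d-3$ and $v=J-1$.

(a) For all sufficiently large $N$ such that $J$ divides $N+d$, the only machine maximizing $A_N$ is $M_J$.

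(b) For all other sufficiently large $N$, every maximizing machine takes at least three values. It has mass $O(1/N)$ outside $\{0,J\}$.

(c) As $N\to\infty$ with $N+d\equiv r\pmod J$,
$$\max_pA_N(p)=A_N(M_J)+\frac{\Gamma_r+o(1)}{\sqrt{8\pi vN}}.$$
In particular, $\max_pA_N(p)=N/2-(\frac13+o(1))\sqrt{2vN/\pi}$.

Proof: Let $(p_N)$ be any sequence of optimal machines. By Lemma 4 it is regular with limit $M_J$. Optimality, Lemma 5 and (10) give
$$\sum_{j\ne J}w_je_j\le C\varepsilon/\sqrt N+C/N.$$
Since $\varepsilon$ is bounded and $w_j\to0$ for each $j\ne J$, Lemma 5(i) shows that $\varepsilon\to0$. By Lemma 5(ii) the left side is then at least $c\varepsilon$. Hence $\varepsilon=O(1/N)$, which gives the bound on the mass in (b).

For any regular sequence with limit $M_J$ and $\varepsilon=O(1/N)$, optimal or not, Lemmas 5 and 6 and (10) give
$$\frac{\sqrt N}h\big(A_N(p_N)-A_N(M_J)\big)=\rho(r)-E\rho(r-Z)-\frac Nh\sum_{j\ne J}w_je_j+o(N\varepsilon).\tag{11}$$
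If $r=0$, the right side is at most $-cN\varepsilon$ for large $N$, because $\rho\ge0=\rho(0)$. An optimal machine must then have $\varepsilon=0$. This proves (a).

For the upper bound in (c), take any subsequence of the optimal machines along which $Np_N(j)\to\lambda_j$ for every $j\notin\{0,J\}$. Since $N\varepsilon$ is bounded, $\sum j^3\lambda_j<\infty$. For $L>J$ we also have $\sum_{j>L}Np_N(j)\le C/\min(L^2,N)$, so $Z\to Z_\lambda$ in distribution. By Lemma 5(ii) and Fatou's lemma, the upper limit of (11) is at most $\Gamma_r$.

For the lower bound, take any admissible $\lambda$. For large $N$ put $w_j=j\lambda_j/N$ for $j\ne J$, and give the remaining weight to $M_J$. Since $|e_j|\le Cj^2$, (11) converges to the expression in the definition of $\Gamma_r$. Together with Lemma 4, this proves (c).

To finish (b), we show that $\Gamma_r>0$ for $1\le r\le J-1$.

- If $r<J/2$, let $\lambda_{J+1}$ be the only non-zero rate. The derivative of the expression at rate zero is $\rho(r)-\rho(r-1)-2(J+1)/(3v)\ge2-4/3>0$.
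- If $r>J/2$, use $\lambda_{J-1}$ instead. The derivative is $\rho(r)-\rho(r+1)-2/3\ge2-2/3>0$.

So $M_J$ is not optimal for these $r$ when $N$ is large. The optimal machines converge to $M_J$, so they take the values $0$, $J$ and at least one more. □

For $d=1$ the constants can be made explicit. The probability that a Poisson variable of mean $x$ is congruent to $k$ modulo 3 is
$$P_k(x)=\tfrac13+\tfrac23e^{-3x/2}\cos\big(\tfrac{\sqrt3}2x-\tfrac{2\pi k}3\big).$$

**Corollary.** Let $d=1$. Put $\beta=2/3$ if $N\equiv0\pmod3$, and $\beta=1/3$ if $N\equiv1\pmod3$. As $N\to\infty$ in either class,
$$\max_pA_N(p)=A_N(M_3)+\frac{\max_{x\ge0}\{P_1(x)-\beta x\}+o(1)}{2\sqrt{\pi N}}.$$

Proof: For $r=1,2$,
$$\Gamma_r/2=\sup_\lambda\Big\{P(Z_\lambda\equiv r)-\tfrac16\sum\lambda_j\,j(j-3)^2\Big\}.$$
Multiples of 3 do not help. The least cost per unit rate is $2/3$ in the class $j\equiv1$, attained at $j=1,4$. It is $1/3$ in the class $j\equiv2$, attained at $j=2$. Let $x,y$ be the total rates of these two classes, and let $\theta_k=P(Z_\lambda\equiv k)$. We must maximize $\theta_r-2x/3-y/3$.

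At a critical point with $x,y>0$ we would have $\theta_{r-1}-\theta_r=2/3$ and $\theta_{r-2}-\theta_r=1/3$. Adding gives $\theta_r=0$, which is impossible. So the maximum lies on an axis.

On one axis the function is $P_1-\beta\cdot(\text{rate})$. On the other, $\theta_r=P_2$, and the function is at most 0 because $P_2(0)=0$ and $P_2'(x)\le xe^{-3x/2}<1/3$. □

## The case that the number of plays is geometric

Let $\nu$ be independent of the plays, with $P(\nu=n)=(1-s)s^n$ for $n\ge0$, where $0<s<1$. Put $q=(1-s)/s=1/E\nu$. We maximize $P(W_\nu>0)$. This also maximizes the expected time spent ahead during the $\nu$ plays, which is $P(W_\nu>0)/(1-s)$. We may exclude $M_1$, which is never ahead.

The generating function of a machine is $f(z)=z+(1-z)^2g(z)$, where
$$g=\sum w_jg_j,\qquad g_j(z)=\frac1j\sum_{k=0}^{j-2}(j-1-k)z^k.$$
In particular $g_1=0$, $g_2=1/2$ and $g_3=(2+z)/3$, and $g_j$ increases with $j$ on $[0,1]$. Let $T$ be the unique root of $z=sf(z)$ in $(0,1)$. Equivalently,
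$$(1-T)^2g(T)=qT.\tag{12}$$

**Lemma 7.** The odds $\omega=P(W_\nu>0)/P(W_\nu\le0)$ are given by
$$\omega=T-T(1-T)\,g'(T)/g(T).$$

Proof: This is the usual Lagrange inversion argument. The probability $P(W_n\le0)$ is the coefficient of $z^n$ in $f(z)^n/(1-z)$. On a circle about 0 of radius between $T$ and 1 we have $|sf(z)|<|z|$. By Rouché's theorem, $T$ is the only zero of $z-sf(z)$ inside. Summing over $n$,
$$P(W_\nu\le0)=\frac{1-s}{2\pi i}\oint\frac{dz}{(1-z)(z-sf(z))}=\frac{1-s}{(1-T)(1-sf'(T))}.$$
By (12), the reciprocal of this is $1+T-T(1-T)g'(T)/g(T)$. □

**Lemma 8.** Let $0<z<1$.

(i) For all $j$, $(1+2z)g_j'\ge2g_j-1$, with equality exactly for $j=2,3$.

(ii) For $j\ge3$, $(2+z)^2g_j'+(2+z)g_j\ge6g_j^2$.

Proof: Part (i) is clear for $j=1$. For $j\ge2$, let $c_k$ be the coefficients of $g_j$. The difference of the two sides has constant term 0. For $k\ge1$ its coefficient of $z^k$ is $(k+1)c_{k+1}+2(k-1)c_k\ge0$. These all vanish exactly when $j\le3$.

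In (ii) there is equality for $j=3$, so let $j\ge4$. Let $B(z)$ be $j^2$ times the difference of the two sides. From $g_j(1)=(j-1)/2$ and $g_j'(1)=(j-1)(j-2)/6$ we get $B(1)=0$. For $1\le m\le j-1$, the coefficient of $z^{m-1}$ in $B$ is
$$3(m-1)j^2-(3m^2-6m+1)j-m(m+1)(m+2).$$
This is concave in $m$, and equals $2j-6>0$ at $m=1$. The coefficient of $z^{j-1}$ is $j(j-1)(3-j)<0$, and the later coefficients come only from $-6g_j^2$. So the coefficients are non-negative up to some degree $k$ and non-positive afterwards. Hence $B(z)\ge z^kB(1)=0$. □

**Theorem 3.** Let $z_0$ be the root of $2z^3+3z^2=2$ in $(0,1)$, and let
$$\mu_0=\frac{3z_0}{(1-z_0)^2(2+z_0)}\approx7.31.$$
The only machine maximizing $P(W_\nu>0)$ is $M_2$ if $E\nu<\mu_0$, and $M_3$ if $E\nu>\mu_0$. If $E\nu=\mu_0$, the maximizers are exactly these two.

Proof: Let $T_j,\omega_j$ be the values of $T,\omega$ for $M_j$. Put
$$q_3(z)=\frac{(1-z)^2(2+z)}{3z},\qquad\Omega(z)=\frac{z(1+2z)}{2+z}.$$
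The function $q_3$ is decreasing on $(0,1)$. By (12) and Lemma 7,
$$T_2<T_3,\qquad\omega_2=T_2,\qquad2q\omega_2=(1-\omega_2)^2,\qquad q_3(T_3)=q,\qquad\omega_3=\Omega(T_3).$$
Thus $\omega_3-\omega_2$ has the sign of $2q\omega_3-(1-\omega_3)^2$. On substituting, this is the sign of
$$(1+2T_3)(2+T_3)^2-6(1+T_3)^2=2T_3^3+3T_3^2-2,$$
which is the sign of $E\nu-\mu_0$.

It remains to show that any other machine has $\omega<\max(\omega_2,\omega_3)$. Below, $g$, $g_j$ and their derivatives are evaluated at $T$. Averaging Lemma 8(i) gives
$$(1+2T)g'\ge2g-1.\tag{13}$$

*Case 1: $T\le T_2$.* Here $\omega\le T\le\omega_2$. Equality requires $g'=0$ and $g=1/2$, so that the machine is $M_2$.

*Case 2: $T_2<T\le T_3$.* Lemma 7, (12) and (13) give
$$\omega\le\frac{4T^2-T+(1-T)^3/q}{1+2T}=2T-\frac32+\frac{3/2}{1+2T}+\frac{(1-T)^3}{q(1+2T)}.$$
The right side is strictly convex in $T$, and equals $\omega_2$ at $T_2$ and $\omega_3$ at $T_3$. So $\omega<\max(\omega_2,\omega_3)$ unless $T=T_3$ and (13) is an equality. In that event the machine is a mixture of $M_2$ and $M_3$ with $g=g_3$, so it is $M_3$.

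*Case 3: $T_3<T\le1/4$.* Now $g>g_3>1/2$, so $g'>0$ by (13), and $\omega<T$. Since $2(1-T)\ge1+2T$, (12) and (13) give
$$2q\omega=(1-T)^2\big(2g-2(1-T)g'\big)\le(1-T)^2<(1-\omega)^2.$$
Hence $\omega<\omega_2$.

*Case 4: $T>\max(T_3,1/4)$.* Define
$$\Phi(x)=\frac{2x-1}{1+2T}\quad(x\le g_3),\qquad\Phi(x)=\frac{6x^2-(2+T)x}{(2+T)^2}\quad(x\ge g_3).$$
Both pieces equal $1/3$ at $g_3$. Their slopes there are $2/(1+2T)<3/(2+T)$, so $\Phi$ is convex. Lemma 8 says that $g_j'\ge\Phi(g_j)$ for every $j$. By Jensen's inequality $g'\ge\Phi(g)$. Since $g>g_3$, this reads
$$\frac{g'}g\ge\frac1{2+T}+\frac{6(g-g_3)}{(2+T)^2}.$$
By Lemma 7 and (12),
$$\omega\le\Omega(T)-V(T)\big(q-q_3(T)\big),\qquad\text{where }V(z)=\frac{6z^2}{(2+z)^2(1-z)}.$$
The function $V$ is increasing on $(0,1)$, and there
$$\frac{\Omega'(z)}{-q_3'(z)}=V(z)\,\frac{1+4z+z^2}{2(1+z+z^2)}<V(z).$$
Integrating from $T_3$ to $T$ gives $\Omega(T)-\omega_3<V(T)(q-q_3(T))$. Hence $\omega<\omega_3$. □

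## References

[1] Barabesi, L., Pratelli, L. and Rigo, P. (2023). On the Chvátal–Janson conjecture. *Statist. Probab. Lett.* **194** 109744.

[2] Buhler, J. P., Gamst, A. C., Graham, R. L. and Hales, A. W. (2017). Explicit error bounds for lattice Edgeworth expansions. arXiv:1710.08845.

[3] Elton, J. H. (2009). Notes on Feige's gumball machines problem. arXiv:0908.3528.

[4] Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.* **77** 1–125.

[5] Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* **35** 964–984.

[6] Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P. and Zhou, Z. (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

[7] Janson, S. (2021). On the probability that a binomial variable is at most its expectation. *Statist. Probab. Lett.* **171** 109020.

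[8] Ling, Z. (2026). On Samuels' conjecture. arXiv:2608.18392.

[9] Nie, Z. and Wei, J. (2026). On Feige's conjecture. arXiv:2607.24528.

[10] Rosén, B. (1962). On the asymptotic distribution of sums of independent identically distributed random variables. *Ark. Mat.* **4** 323–332.

[11] Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.
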